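# Wasserstein Singular Vectors on Flat Tori Are Governed by Lattice Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein singular vectors equip the samples and the features of a dataset with two distances, each of which is the transport distance induced by the other. For translates of a bump on a circle, they have been observed to resemble a sine. We ask what they are for translates of a radial bump $h$ on a flat torus $\mathbb R^d/\Lambda$. Principal component analysis (PCA) of such data is governed by the shortest vector of the dual lattice. We show that Wasserstein singular vectors are governed instead by the Korkine–Zolotarev reduction of $\Lambda$. For every sufficiently narrow bump, the dominant singular value is exactly $\hat h(1/\beta)$, where $\beta$ is the largest Gram–Schmidt length of a reduced basis. For almost every lattice, power iterations converge to a limit which collapses a canonical subtorus and is exactly a sine along a shortest closed geodesic of the quotient. In dimension three, this limit and the leading principal components can depend on disjoint sets of coordinates. We also obtain the best rate of co-adapted couplings of Brownian motions on every flat torus.

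## 1. Introduction

A basic test for an unsupervised metric learning method is to run it on data whose geometry is known. We carry out this test exactly, for data made of the translates of one template.

**Wasserstein singular vectors** Normalize the rows and the columns of a nonnegative matrix into histograms $a_i$ and $b_k$, and let $\mathrm W_C$ be the optimal transport cost for a ground cost $C$. Huizing, Cantini and Peyré (2022) look for distances $\mathbb A$ on features and $\mathbb B$ on samples such that
$$\mathrm W_{\mathbb B}(b_k,b_l)=\lambda\,\mathbb A_{k,l},\qquad \mathrm W_{\mathbb A}(a_i,a_j)=\mu\,\mathbb B_{i,j}.$$
They compute them by power iterations. They also show that infinite entropic regularization turns the problem into PCA.

**Translated histograms** Their synthetic experiment translates a template around a circle. For a unimodal template, the computed distance is close to $|\sin|$, the chordal distance of the embedding by the first Fourier mode. This agrees with PCA.

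What is learned from translated *images*, or from translates in any dimension? After a linear change of variables, an elliptical bump on a periodic box becomes a radial bump on a torus $\mathbb R^d/\Lambda$, and every lattice $\Lambda$ arises in this way.

**From Fourier analysis to lattice reduction** The circle suggests that the lowest Fourier modes should again give the answer. This fails from dimension two on. The relevant quantity is
$$\beta(\Lambda)=\min_{\text{bases }(b_i)\text{ of }\Lambda}\ \max_i\ \operatorname{dist}\big(b_i,\operatorname{span}(b_1,\dots,b_{i-1})\big),\tag{1}$$
and a reduced basis tells which directions the method discards.

### 1.1 Previous works

**Unsupervised ground metric learning** Huizing et al. (2022) prove existence of singular vectors when a regularizer of weight $\tau>0$ is added, and uniqueness for large $\tau$. Auffenberg et al. (2025) analyze deterministic and stochastic algorithms for regularized problems. Düsterwald et al. (2024) approximate the distances by trees. These works do not identify the learned metric on translated data.

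**Eigendistances** For a Markov chain, an eigenvector of the distance map is a metric of constant curvature in the sense of Ollivier (2009). Völlering (2017) studies existence and uniqueness of such eigendistances. His Lemma 4.2 proves that the sine is an eigendistance of the lazy simple random walk on a cycle, and his Proposition 2.6 treats product chains. These are the closest results that we know of. A general flat torus is not a product of circles.

**Couplings** Mirror couplings go back to Lindvall and Rogers (1986). Chen and Wang (1994) combine them with test functions such as the sine to bound spectral gaps. Burdzy and Kendall (2000) study when a co-adapted coupling attains the spectral gap. Kuwada (2009) and Banerjee and Kendall (2017) show that co-adapted *maximal* couplings require a reflection symmetry, which does not determine the best rate in its absence.

**Lattice reduction** Reduced bases are due to Korkine and Zolotareff (1873). The quantity (1) is the Gram–Schmidt minimum of Gentry et al. (2008). Our couplings treat coordinates in the order of the nearest plane algorithm of Babai (1986).

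### 1.2 Contributions

Section 2 contains the two main results. Theorem 2.3 gives the dominant singular value on every flat torus, as an identity at fixed template width. Theorem 2.4 proves convergence of power iterations for almost every lattice and identifies the zero set of the limit. Section 3 passes to Gaussian templates and to finite datasets. Section 4 shows how far the result can be from PCA, and Section 5 derives the optimal Brownian coupling rate. We work without regularization throughout.

### Notations

We write $T=\mathbb R^d/\Lambda$ and $D(z)=\operatorname{dist}(z,\Lambda)$. The dual lattice is $\Lambda^*$, and $\operatorname{sys}\Lambda$ is the length of a shortest nonzero vector.

A *cost* is a continuous symmetric function $C\ge0$ on $T^2$ vanishing on the diagonal. Distances and pseudo-distances are always continuous. A cost is *invariant* if $C(x,x')=c(x-x')$, and we then identify it with $c$. The letters $K$ and $\alpha$ denote positive constants which may change from line to line.

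We use three standard facts (Villani, 2009): the gluing lemma, Kantorovich–Rubinstein duality, and continuity of the optimal cost under uniform convergence of costs and weak convergence of marginals.

## 2. Singular Vectors of Translated Histograms

### 2.1 The Distance Map on a Torus

**Templates** A *template* is a $C^1$ probability density $h$ on $\mathbb R^d$ which is a nonincreasing function of $|y|$. Let $\xi\sim h$ and
$$\hat h(t)=\mathbb E\cos(2\pi t\xi_1).$$
The histogram $a_x$ is the law of $x+\xi$ in $T$. The dataset is symmetric, so samples and features share the distance map
$$\Phi(C)(x,x')=\mathrm W_C(a_x,a_{x'}).$$
A *singular pair* consists of nonzero pseudo-distances with $\Phi(\mathbb B)=\lambda\mathbb A$ and $\Phi(\mathbb A)=\mu\mathbb B$ for some $\lambda,\mu>0$. Its *singular value* is $\sqrt{\lambda\mu}$.

**Properties of the distance map** The map $\Phi$ is monotone, positively homogeneous, superadditive and nonexpansive for $\|\cdot\|_\infty$. It preserves pseudo-distances and invariance.

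Let $L$ be the density of $\xi_1$ at $0$. The total variation distance between $a_x$ and $a_{x'}$ is at most $L\,D(x-x')$. By gluing,
$$\Phi(C)\text{ is }L\|C\|_\infty\text{-Lipschitz in each variable, and hence }\Phi(C)\le L\|C\|_\infty D.\tag{2}$$
Gluing also lifts couplings from $T$ to $\mathbb R^d$. For an invariant cost this gives
$$\Phi c(z)=\min\ \mathbb E\,c(z+\xi-\xi'),\tag{3}$$
where the minimum is over couplings $(\xi,\xi')$ of $h$ with itself.

The next proposition is a standard Krein–Rutman statement, proved in Appendix A.

**Proposition 2.1.** *Let $\rho=\limsup_n\|\Phi^nD\|_\infty^{1/n}$.*

*(i) If a nonzero cost satisfies $\Phi^jC\ge\vartheta^jC$ for some $j\ge1$ and $\vartheta>0$, then $\vartheta\le\rho$.*

*(ii) If $\rho>0$, some nonzero invariant pseudo-distance satisfies $\Phi c=\rho c$. Hence $\rho$ is the largest singular value.*

*(iii) A singular pair of invariant distances has singular value $\rho$.*

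We call a singular pair *dominant* when its value is $\rho$.

### 2.2 Lattice Reduction

**Quotients** A subspace $V\ne\mathbb R^d$ is *rational* if it is spanned by lattice vectors; we allow $V=0$. The projection $\Lambda/V$ of $\Lambda$ on $V^\perp$ is then a lattice. The marginal on $V^\perp$ of a compactly supported template is a template with the same $\hat h$. Couplings project and lift, so $\Phi$ commutes with pulling back costs from the quotient torus.

**Reduced bases** For a basis $(b_i)$ of $\Lambda$, put $V_i=\operatorname{span}(b_1,\dots,b_i)$ and $\ell_i=\operatorname{dist}(b_i,V_{i-1})$. The basis is *reduced* if $\ell_i=\operatorname{sys}(\Lambda/V_{i-1})$ for all $i$. One obtains such a basis by repeatedly lifting a shortest vector of the quotient. The identity below is folklore.

**Lemma 2.2.** *For any reduced basis, $\beta=\max_i\ell_i=\max_V\operatorname{sys}(\Lambda/V)$, where $V$ ranges over rational subspaces. If $j$ is the first index with $\ell_j=\beta$, then $V_*:=V_{j-1}$ is contained in every maximizing $V$. In particular $V_*$ does not depend on the reduced basis.*

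*Proof.* Take any basis and any $V$, and let $b_i$ be the first basis vector outside $V$. Its projection on $V^\perp$ is nonzero and has length at most $\ell_i$. Thus $\operatorname{sys}(\Lambda/V)\le\ell_i$, and $\sup_V\operatorname{sys}(\Lambda/V)\le\beta$. A reduced basis gives the reverse inequality. For a reduced basis and a maximizing $V$, the same argument forces $i\ge j$. ∎

Let $T_*$ be the image of $V_*$ in $T$. It is trivial exactly when $\beta=\operatorname{sys}\Lambda$.

**Generic lattices** Call $\Lambda$ *generic* if $\ell_i=\beta$ for only one index of a reduced basis, and $\Lambda/V_*$ has only one pair $\pm v$ of shortest vectors. The Gram matrix of a non-generic lattice satisfies one of countably many nontrivial polynomial equations. Hence almost every lattice is generic.

### 2.3 Main Results

Appendix C constructs constants $0<\kappa_d\le1/(4d)$, nonincreasing in $d$. A template is *narrow* if it is supported in the ball $\{|y|\le r\}$ with $r\le\kappa_d\beta$.

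**Theorem 2.3 (Dominant singular value).** *For every lattice and every narrow template,*
$$\rho=\hat h(1/\beta).$$
*Both members of every dominant singular pair, invariant or not, vanish at $(x,x')$ whenever $x-x'\in T_*$.*

The upper bound, proved in Appendix B, comes from successive mirror couplings along the Gram–Schmidt directions. The lower bound, proved in Appendix C, uses a radial sine in disjoint balls around the points of $\Lambda/V_*$. Where two balls touch, a jump of positive length can pass from one to the other. A correction at these places is what makes the formula exact.

**Theorem 2.4 (The learned metric).** *Let $\Lambda$ be generic and $h$ narrow. There is an invariant pseudo-distance $c_*$ with $\Phi c_*=\rho c_*$ and the following properties.*

*(i) Its zero set is exactly $T_*$, and $c_*(tv)=|\sin\pi t|$ for all $t\in\mathbb R$.*

*(ii) For every invariant distance $c_0$, the iterates $\rho^{-n}\Phi^nc_0$ converge uniformly to a positive multiple of $c_*$.*

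*(iii) Up to scaling, $c_*$ is the only invariant singular vector with zero set $T_*$.*

The proof is in Appendix D. Together with Proposition 2.1(iii), the two theorems show that a generic torus carries a singular pair of invariant true distances if and only if $\beta=\operatorname{sys}\Lambda$.

### 2.4 Illustration in dimensions one and two

**The circle** For $\Lambda=\mathbb Z$ we get $c_*(z)=|\sin\pi z|$ and $\rho=\hat h(1)$, for every narrow template.

**Remark 2.5.** Invariance cannot be dropped from Theorem 2.4(iii). On the circle, $\|e^{2\pi ix}-e^{2\pi ix'}\|$ is a singular vector for *every* norm on the real plane $\mathbb C$. The lower bound is Jensen's inequality. The mirror coupling of Lemma B.1 attains it, because it moves mass along parallel chords.

**Images** Up to similarity, a planar lattice has a reduced basis $(1,0),(p,q)$ with $|p|\le\frac12$, $q>0$ and $p^2+q^2\ge1$. There are two generic regimes.

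| Regime | $\rho$ | Learned metric |
|---|---|---|
| $q>1$ | $\hat h(1/q)$ | $\lvert\sin(\pi z_2/q)\rvert$, which ignores $z_1$ |
| $q<1<p^2+q^2$ | $\hat h(1)$ | a true distance on $T$ |

The natural probability measure on lattice shapes is $\frac3\pi\,dp\,dq/q^2$. Under it, the method loses a dimension with probability $3/\pi\approx0.955$.

## 3. Gaussian Templates and Finite Datasets

**Templates with tails** The formula of Theorem 2.3 is stable under truncation.

**Proposition 3.1.** *For every template, $|\rho-\hat h(1/\beta)|\le4\,\mathbb P(|\xi|>\kappa_d\beta/2)$. For the Gaussian of covariance $t\,\mathrm{Id}$, this gives $\rho=e^{-2\pi^2t/\beta^2}+O(e^{-\alpha/t})$ as $t\to0$.*

*Proof.* For an invariant pseudo-distance $c$, duality gives
$$\Phi_hc(z)=\sup_f\int\big(f(y+z)-f(y)\big)h(y)\,dy,$$
where $f$ is 1-Lipschitz for $c$. Hence $|\Phi_hc-\Phi_{h'}c|\le\|h-h'\|_1\,c$. Proposition 2.1(i) and (ii) then give $|\rho(h)-\rho(h')|\le\|h-h'\|_1$.

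Multiply $h$ by a smooth nonincreasing radial cutoff, equal to $1$ up to radius $\kappa_d\beta/2$ and to $0$ beyond $\kappa_d\beta$, and normalize. The result is a narrow template $h'$ with $\|h-h'\|_1\le2\,\mathbb P(|\xi|>\kappa_d\beta/2)$. Apply Theorem 2.3 to $h'$ and use $|\hat h-\hat h'|\le\|h-h'\|_1$. ∎

**Remark 3.2.** Some restriction on the width is necessary. The value $\rho$ is at most the largest total variation distance between two histograms. For a Gaussian with $t\to\infty$, this is $O(e^{-2\pi^2t(\operatorname{sys}\Lambda^*)^2})$, which is $o(\hat h(1/\beta))$ whenever $\beta\operatorname{sys}\Lambda^*>1$.

**Finite datasets** Let $G_N=(\frac1N\Lambda)/\Lambda$. Consider the matrix $X_{x,y}=\sum_{p\in\Lambda}h(x-y+p)$ indexed by $G_N$, and let $\rho_N$ be its largest Wasserstein singular value. Appendix E proves the following.

**Proposition 3.3.** *If $h$ is narrow, then $\rho_N\to\hat h(1/\beta)$. Dominant singular pairs of these matrices, normalized for $\|\cdot\|_\infty$, converge uniformly along subsequences to dominant singular pairs on $T$. In particular they tend to zero uniformly on the pairs with $x-x'\in T_*$.*

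## 4. Comparison With PCA

**Fourier modes** The principal components of the dataset are the Fourier modes $k\in\Lambda^*\setminus\{0\}$, with singular values $|\hat h(|k|)|$. The corresponding costs $\sin^2\pi\langle k,z\rangle$ are singular vectors in the limit of infinite entropic regularization studied by Huizing et al. (2022). Let $\sigma$ be the largest of these ordinary singular values.

**Proposition 4.1.** *For a narrow template, $\sigma=\hat h(\operatorname{sys}\Lambda^*)$, attained only at the shortest dual vectors. Moreover $\rho\ge\sigma$, with equality if and only if $\beta\operatorname{sys}\Lambda^*=1$. As the support radius tends to zero,*
$$\frac{1-\sigma}{1-\rho}\longrightarrow(\beta\operatorname{sys}\Lambda^*)^2\in[1,d^2],$$
*and the order $d^2$ is attained.*

*Proof.* Take $V=k^\perp$ in Lemma 2.2, with $k$ a shortest dual vector. This gives $\beta\operatorname{sys}\Lambda^*\ge1$. Since $(\Lambda/V_*)^*\subset\Lambda^*$, Minkowski's theorem applied to $\Lambda/V_*$ and to its dual gives $\beta\operatorname{sys}\Lambda^*\le d$.

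Thus $r\operatorname{sys}\Lambda^*\le\frac14$, and the first two claims follow from Theorem 2.3 and inequality (4) of Appendix B. The limit follows by expanding the cosine.

Finally $\beta\ge\operatorname{sys}\Lambda$, and the Conway–Thompson theorem gives self-dual lattices with $(\operatorname{sys}\Lambda)^2\ge(1+o(1))\,d/(2\pi e)$ (Milnor and Husemoller, 1973, Chapter II). ∎

**The two methods can keep disjoint coordinates** Consider the reduced basis
$$b_1=(0,0,0.95),\qquad b_2=(1,0,0),\qquad b_3=(0.5,0.9,0).$$
Its Gram–Schmidt lengths are $0.95$, $1$ and $0.9$. The lattice is generic and $V_*$ is the vertical axis. By Theorem 2.4, the learned metric is a true distance in $(z_1,z_2)$ and does not depend on $z_3$.

The shortest dual vectors are $\pm(0,0,1/0.95)$, because nonzero horizontal dual vectors have length at least $1/0.9$. So the leading principal components depend *only* on $z_3$.

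All the inequalities involved are strict. Hence, on an open set of lattices, the learned metric collapses a circle along which the leading principal components make a full turn.

## 5. Optimal Coupling of Brownian Motions

A coupling of two Brownian motions on $T$ is *co-adapted* if both are Brownian for one common filtration. Let $\gamma_*$ be the supremum of the rates $\gamma$ such that, from every starting pair, some co-adapted coupling has $\mathbb P(B_t\ne B_t')=O(e^{-\gamma t})$.

**Proposition 5.1.** *On every flat torus, $\gamma_*=2\pi^2/\beta^2$.*

*Proof.* Let $(c_t,\rho_t)$ be given by Proposition 2.1(ii) for the Gaussian of covariance $t\,\mathrm{Id}$. Every co-adapted coupling satisfies
$$\mathbb E\,c_t(B_{nt}-B'_{nt})\ge\rho_t^n\,c_t(B_0-B_0').$$
Hence $\gamma_*\le-t^{-1}\log\rho_t$, which tends to $2\pi^2/\beta^2$ as $t\to0$ by Proposition 3.1.

Conversely, use the orthonormal Gram–Schmidt coordinates of a reduced basis. For $i=d,\dots,1$, reflect the $i$-th coordinate and synchronize the others, until the difference lies in $V_{i-1}+\Lambda$. Stage $i$ is the exit of a Brownian motion of variance $4t$ from an interval of length $\ell_i$. Its duration has tail $O(e^{-2\pi^2t/\ell_i^2})$, uniformly in the past. The total duration therefore has exponential moments of every order below $2\pi^2/\beta^2$. ∎

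The spectral gap is $2\pi^2(\operatorname{sys}\Lambda^*)^2$. Co-adapted couplings thus reach exactly $3/4$ of it on the hexagonal torus, and only a fraction $O(d^{-2})$ on Conway–Thompson tori.

## 6. Conclusion and Perspectives

On translated data, Wasserstein singular vectors select the quotient torus whose shortest closed geodesic is longest. PCA solves the same selection problem among one-dimensional quotients, which explains why the two agree on the circle.

We have not tried to optimize $\kappa_d$. When the quotient has dimension at least two, we know $c_*$ in closed form only along one circle. Non-elliptical templates remain open. So does the behavior at finite entropic regularization, which in the example of Section 4 lies between two metrics with no coordinate in common.

## A. Proof of Proposition 2.1 (Dominant Singular Pairs)

(i) By (2), $C\le KD$. Hence $\vartheta^{jn}C\le K\Phi^{jn}D$ for all $n$, and $\vartheta\le\rho$.

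(ii) Consider the closed convex set of invariant pseudo-distances with mean $1$ on $T$. They are bounded by $2$, by the triangle inequality. For $\tau>0$, send $c$ to $\Phi c+\tau D$ divided by its mean. This map is continuous, and its image is relatively compact by (2). Schauder's theorem gives
$$\Phi c_\tau+\tau D=\lambda_\tau c_\tau.$$
Then $D\le(\lambda_\tau/\tau)c_\tau$ and $\Phi c_\tau\le\lambda_\tau c_\tau$, so $\lambda_\tau\ge\rho$.

As $\tau\to0$, the $\lambda_\tau$ are bounded and the $c_\tau$ are equi-Lipschitz. A limit point satisfies $\Phi c=\lambda c$ with $\lambda\ge\rho$, and $\lambda=\rho$ by (i). Every singular value is at most $\rho$, by (i) with $j=2$.

(iii) An invariant distance satisfies $c\ge\alpha D$. Indeed, for small $z\neq0$ use $c(z)\ge c(nz)/n$, where $n|z|$ lies between $\frac14\operatorname{sys}\Lambda$ and $\frac12\operatorname{sys}\Lambda$. Hence $\alpha\Phi^{2n}D\le(\lambda\mu)^nc$, and $\Phi^{2n+1}D$ obeys the same bound in norm. So $\rho\le\sqrt{\lambda\mu}$. ∎

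## B. Proof of Theorem 2.3 (Upper Bound)

**Slicing the template** Let $h$ be supported in the ball of radius $r$, and fix a unit vector $e$. Draw a point uniformly under the graph of $h$, and let $\xi$ be its base point. Given its height and the component $\xi^\perp$ orthogonal to $e$, the coordinate $\langle\xi,e\rangle$ is uniform on an interval $[-S,S]$. Thus
$$\xi=\xi^\perp+SUe,$$
with $U$ uniform on $[-1,1]$ and independent of $(\xi^\perp,S)$.

The law of $S\in(0,r]$ does not depend on $e$. Since $\xi_1$ has a continuous density, $S$ has no atoms and $\mathbb E[1/(2S)]=L$. With $\operatorname{sinc}x=\sin x/x$, we have $\hat h(t)=\mathbb E\operatorname{sinc}(2\pi tS)$. Define
$$\theta(\ell)=\mathbb E\,|\operatorname{sinc}(2\pi S/\ell)|>0.$$
The function $\operatorname{sinc}$ decreases on $[0,\pi]$, equals $2/\pi$ at $\pi/2$, and has modulus at most $1/\pi$ beyond $\pi$. Therefore
$$|\hat h(1/\ell)|\le\theta(\ell)<\theta(\ell')=\hat h(1/\ell')\qquad\text{if }\ell<\ell'\text{ and }r\le\ell'/4.\tag{4}$$

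**Mirror couplings** Fix a reduced basis with orthonormal Gram–Schmidt vectors $e_i$, and let $T_i$ be the image of $V_i$ in $T$. For $z\in T_i$, lifted to $V_i$, the number $\langle z,e_i\rangle$ is well defined modulo $\ell_i$. Put
$$g_i(z)=|\sin(\pi\langle z,e_i\rangle/\ell_i)|.$$
This function on $T_i$ vanishes exactly on $T_{i-1}$.

**Lemma B.1.** *For $z\in T_i$ there is a coupling such that $Z=z+\xi-\xi'$ lies in $T_i$ and*
$$\mathbb E\,g_i(Z)=\theta(\ell_i)\,g_i(z),\qquad\mathbb P(Z\notin T_{i-1})\le L\ell_i\,g_i(z).$$

*Proof.* Write $\ell=\ell_i$ and $t=\langle z,e_i\rangle$ modulo $\ell$. By the symmetry $z\mapsto-z$, assume $t\in[0,\ell/2]$. Slice along $e_i$, give $\xi$ and $\xi'$ the same $(\xi^\perp,S)$, and condition on it. It remains to couple $t/2+SU$ with $-t/2+SU'$ on the circle $\mathbb R/\ell\mathbb Z$.

The density $f$ of $SU$ on this circle is a constant plus a multiple of the indicator of an arc centered at $0$ or $\ell/2$. So it is a monotone function of the distance to $0$. Hence
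$$q(y)=f(y-t/2)-f(y+t/2)$$
is odd and has constant sign on $(0,\ell/2)$.

Leave the common mass in place, and send the excess $q_+(y)\,dy$ from $y$ to $-y$. The conditional expectation of $g_i(Z)$ is
$$\int q_+(y)\Big|\sin\frac{2\pi y}\ell\Big|\,dy=\frac12\Big|\int q(y)\sin\frac{2\pi y}\ell\,dy\Big|=\Big|\operatorname{sinc}\frac{2\pi S}\ell\Big|\,\sin\frac{\pi t}\ell .$$
The moved mass is at most $t/(2S)\le\ell g_i(z)/(2S)$. Averaging over $S$ gives both claims. ∎

**Lemma B.2.** *Let $\Theta_i=\max_{j\le i}\theta(\ell_j)$, and let $m_i$ be the number of indices $j\le i$ attaining this maximum. Then*
$$M_i(n):=\max_{T_i}\Phi^nD=O\big(n^{m_i-1}\Theta_i^n\big).$$

*Proof.* We have $M_0=0$. Suppose that $\Phi^nD\le A_n+B_ng_i$ on $T_i$ with $A_n,B_n\geq 0$. This holds for $n=0$ with $A_0=\|D\|_\infty$ and $B_0=0$. Then, on $T_i$,
$$\Phi^nD\le M_{i-1}(n)+A_n\mathbf 1_{T_i\setminus T_{i-1}}+B_ng_i .$$
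By (3) and Lemma B.1, we may take
$$A_{n+1}=M_{i-1}(n),\qquad B_{n+1}=\theta(\ell_i)B_n+L\ell_iA_n.$$
Thus $M_i(n)\le A_n+L\ell_i\sum_{s<n}\theta(\ell_i)^{n-1-s}A_s$. The bound follows by induction on $i$. ∎

For a narrow template, (4) gives $\Theta_d=\hat h(1/\beta)$, so $\rho\le\hat h(1/\beta)$. All the lengths $\ell_i$ with $V_i\subset V_*$ are smaller than $\beta$. Hence, for some $\vartheta<1$,
$$\max_{T_*}\Phi^nD\le K\big(\vartheta\,\hat h(1/\beta)\big)^n.\tag{5}$$

## C. Proof of Theorem 2.3 (Lower Bound and Collapse)

**Lemma C.1.** *There is $\kappa_d>0$, depending only on $d$, with the following property. Let $\|\cdot\|\le|\cdot|$ be a Euclidean norm on $\mathbb R^d$ in which all nonzero vectors of $\Lambda$ have length at least $1$. Let $h$ be supported in $\{|y|\le r\}$ with $r\le\kappa_d$. Then there is an invariant cost $u$, with $\alpha D\le u\le KD$, such that for every $z$ and every coupling*
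$$\mathbb E\,u(z+\xi-\xi')\ge\hat h(1)\,u(z).\tag{6}$$
*If $\|\zeta\|<|\zeta|$ for all $\zeta$ outside a line $\mathbb Rv$, then (6) is strict for $z\notin\Lambda+\mathbb Rv$.*

We take $\kappa_d$ nonincreasing in $d$ and at most $1/(4d)$.

*Proof.* Put $\Delta=\xi-\xi'$, so that $\mathbb E\Delta=0$ and $\|\Delta\|\le2r$. Distances, balls and orthogonality refer to $\|\cdot\|$, while $\langle\cdot,\cdot\rangle$ remains the standard inner product. The *packing balls* are the closed balls of radius $\frac12$ around lattice points.

**Step 1: plane waves.** For $k\in\mathbb R^d$ and $\omega\in\mathbb R$, let $P(z)=|\sin(\pi\langle k,z\rangle+\omega)|$. Jensen's inequality gives
$$\mathbb E\,P(z+\Delta)=\tfrac12\,\mathbb E\big|e^{2i(\pi\langle k,z\rangle+\omega)}e^{2\pi i\langle k,\xi\rangle}-e^{2\pi i\langle k,\xi'\rangle}\big|\ge\hat h(|k|)\,P(z).\tag{7}$$
For $\|e\|=1$, let $k_e$ be the vector such that $\langle k_e,\cdot\rangle$ is the $\|\cdot\|$-inner product with $e$. Then $|\langle k_e,\zeta\rangle|\le\|\zeta\|\le|\zeta|$. So $|k_e|\le1$, with equality only if $\|e\|=|e|$. By (4), $\hat h$ is positive and strictly decreasing on $[0,1]$.

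**Step 2: the radial function near contacts.** Let $\varphi(t)=\sin(\pi\min(t,\frac12))$ and
$$u_0(z)=\varphi\Big(\min_{p\in\Lambda}\|z-p\|\Big).$$
Call $p,p'\in\Lambda$ a *close pair* if $\|p-p'\|=1+2\eta$ with $\eta\le\eta_0$. The constant $\eta_0\le\frac1{20}$ is chosen in Step 3.

Let $m$ be the midpoint of a close pair. By the parallelogram law, every other lattice point is at squared distance at least $1-0.55^2>0.8^2$ from $m$. So $m$ determines the pair, and the ball $N_m=\{\|z-m\|<\frac14\}$ stays at distance more than $\frac1{20}$ from all other packing balls. Midpoints lie in $\frac12\Lambda$, so the $N_m$ are disjoint.

On $N_m$ write $z=m+xe+y$, with $e=(p'-p)/\|p'-p\|$ and $y$ orthogonal to $e$. Put $s=\|y\|$ and $a=\frac12+\eta-|x|\ge\frac14$. Let $\psi(t)=\varphi(\sqrt t)$, whose derivative is continuous, nonnegative and nonincreasing on $(0,\infty)$. Then
$$u_0=\psi(a^2+s^2)=\varphi(a)+s^2G_\eta(x,s),\qquad G_\eta(x,s)=\int_0^1\psi'(a^2+ts^2)\,dt.$$
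The function $G_\eta$ is jointly continuous in $(\eta,x,s)$. It satisfies
$$0\le G_\eta\le\psi'(a^2)\le2\pi^2|x|,\qquad G_0(x,s)>0\ \text{ for }x\ne0.$$

**Step 3: the correction.** Fix a smooth function $\chi(x,s)\ge0$, even in $x$, such that:

- it is supported in $\{|x|\le\frac1{200},\ \frac19\le s\le\frac29\}$;
- it is positive on $\{x=0,\ \frac18\le s\le\frac15\}$;
- the Hessian of $(x,y)\mapsto\chi(x,\|y\|)$ has operator norm at most $1/d$.

Place a copy of $\chi$ in each $N_m$, and set $u_1=u_0+\chi$. Since $0.495^2+\frac1{81}>0.507^2$, the support of $\chi$ is at distance more than $\frac1{200}$ from every packing ball.

On the shell $\frac18\le\sqrt{x^2+s^2}\le\frac15$, the function $G_0+\chi$ is positive. Choose $\gamma>0$ and $\eta_0\in(0,\frac1{20}]$ such that $G_\eta+\chi\ge\gamma$ on the shell for all $\eta\le\eta_0$. On $N_m$ define
$$w=\varphi(a)+\gamma s^2=\max_{|t|\le\eta}|\cos\pi(x-t)|+\gamma s^2.$$
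Then $w\le u_1$ on the shell, because $s\le 1$. Also $w\ge u_1$ when $\|z-m\|\le\delta:=\min(\frac1{10},\frac\gamma{2\pi^2})$, because there $\chi=0$ and $G_\eta\le\gamma$.

Define $u=\max(u_1,w)$ within distance $\frac15$ of a midpoint, and $u=u_1$ elsewhere. This function is continuous, even, $\Lambda$-periodic and positive off $\Lambda$. It equals $\sin\pi\|z\|$ near $0$. Hence $\alpha D\le u\le KD$.

The constants $\gamma,\eta_0,\delta$ depend only on $d$. Choose $\kappa_d$ so that $r\le\kappa_d$ implies
$$4r\le\tfrac1{200},\qquad2r\le\eta_0,\qquad2r+4r^2\le\delta^2.$$

**Step 4: proof of (6).** Let $B$ be the closed ball of radius $2r$ around $z$. It contains $z+\Delta$.

*Case 1: $\|z-m\|\le\frac18$ and $w(z)\ge u_1(z)$, for some midpoint $m$.* Then $u\ge w$ on $B$, with equality at $z$. Apply (7) to the cosine attaining the maximum at $z$, and Jensen's inequality to the convex function $s^2$. This gives
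$$\mathbb E\,u(z+\Delta)\ge\hat h(|k_e|)\,\varphi(a)+\gamma s^2\ge\hat h(1)\,u(z).$$
Equality requires $s=0$ and $\|e\|=|e|$. Under the last hypothesis of the lemma, this forces $z\in\Lambda+\mathbb Rv$.

Outside Case 1, we have $u(z)=u_1(z)$, and $z$ is farther than $\delta$ from every midpoint. As $u\ge u_1$, it suffices to prove (6) for $u_1$.

Moreover, $B$ meets at most one packing ball. Indeed, the centers of two such balls would be at distance at most $1+4r$, and so would form a close pair. Its midpoint would satisfy $\|z-m\|^2\le(\frac12+2r)^2-\frac14\le\delta^2$.

*Case 2: $B$ meets exactly one packing ball.* Translate its center to $0$. On $B$ we have $\chi=0$ and $u_1=\varphi(\|\cdot\|)$. The case $z=0$ is trivial. Otherwise let
$$e=z/\|z\|,\qquad k=\min\big(1,1/(2\|z\|)\big)\,k_e.$$
Then $\varphi(\|\zeta\|)\ge|\sin\pi\langle k,\zeta\rangle|$ for all $\zeta$, with equality at $z$. So (7) gives (6). The inequality is strict unless $\|z\|=|z|$.

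*Case 3: $B$ meets no packing ball.* Then $u_1=1+\chi$ on $B$. Taylor's formula and $\mathbb E\|\Delta\|^2\le4d\,\mathbb E\xi_1^2$ give
$$\mathbb E\,u_1(z+\Delta)\ge u_1(z)-2\,\mathbb E\xi_1^2 .$$
On the other hand, $1-\hat h(1)=2\,\mathbb E\sin^2\pi\xi_1\ge8\,\mathbb E\xi_1^2$. Since $u_1(z)\ge1$, (6) holds strictly. ∎

**End of the proof of Theorem 2.3.** Rescale so that $\beta=1$. Apply Lemma C.1 to $\Lambda/V_*$ with $\|\cdot\|=|\cdot|$, and pull $u$ back to $T$. Proposition 2.1(i) gives $\rho\ge\hat h(1)$, which matches Appendix B.

A member $\mathbb A$ of a dominant pair satisfies $\mathbb A\le KD$ by (2). Hence
$$\mathbb A=\rho^{-2n}\Phi^{2n}\mathbb A\le K\rho^{-2n}\Phi^{2n}D.$$
By (5), the right side tends to zero when $x-x'\in T_*$. ∎

## D. Proof of Theorem 2.4 (Convergence of Power Iterations)

We first identify the limit on one circle, and then use a maximum principle. This follows the idea of the critical graph in Akian and Gaubert (2003).

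Rescale so that $\beta=1$, and put $\Psi=\Phi/\rho$. Let $T'=T/T_*$, with flat distance $D'$, and let $\Gamma\subset T'$ be the circle $\mathbb Rv/\mathbb Zv$.

On $V_*^\perp$, define $\|\cdot\|$ by slightly shrinking the directions orthogonal to $v$. By genericity, all nonzero vectors of $\Lambda/V_*$ keep length at least $1$. Lemma C.1 gives a cost $u$ on $T'$ for which (6) is strict off $\Gamma$.

**Step 1: limit points.** Let $c_n=\Psi^nc_0$. We have $c_1\le KD$. Lemma B.2 with $m_d=1$ shows that the $c_n$ are bounded, so they are equi-Lipschitz for $n\geq1$ by (2). By (5), $\max_{T_*}c_n\le K\vartheta^n$. Also $c_0\ge\alpha D$ by Appendix A, and therefore $c_n\ge\alpha u$ for all $n$.

The set $\Omega$ of uniform limit points of $(c_n)$ is nonempty and compact, and $\Psi\Omega=\Omega$. Its elements are pseudo-distances vanishing on $T_*$, so they descend to $T'$. By (2) on $T'$,
$$\alpha D'\le c\le KD'\qquad\text{for all }c\in\Omega.\tag{8}$$

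**Step 2: the limit on $\Gamma$.** For an invariant cost $c$ on $T'$, put
$$\tilde c(t)=c(tv)\operatorname{sign}(\sin\pi t),\qquad I(c)=2\int_0^1c(tv)\sin\pi t\,dt.$$
The function $\tilde c$ is odd and satisfies $\tilde c(t+1)=-\tilde c(t)$. On such functions define $QF(t)=\rho^{-1}\,\mathbb E\,F(t+2\xi_1)$.

Use the coupling of Lemma B.1 on $T'$, with $v$ as first basis vector. Since $S\le\frac14$, the function $q$ is nonnegative on $(0,\frac12)$. For $t\in[0,\frac12]$,
$$\mathbb E\int_0^{1/2}q(y)F(2y)\,dy=\tfrac12\,\mathbb E\big[F(t+2SU)-F(-t+2SU)\big]=\rho\,QF(t).$$
Together with the symmetry $t\mapsto1-t$, this shows that $Q$ preserves order on $[0,1]$, and that
$$\Psi c(tv)\le Q\tilde c(t)\qquad(0\le t\le1).\tag{9}$$
The operator $Q$ multiplies $\sin j\pi t$ by $\hat h(j)/\hat h(1)$. In particular $I(\Psi c)\le I(c)$. By (4) and the Riemann–Lebesgue lemma, $\sup_{j\ge2}|\hat h(j)|<\hat h(1)$.

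Let $\bar c_n(z)=\min_{z+T_*}c_n$. Then $\bar c_n\le c_n\le\bar c_n+K\vartheta^n$, so
$$I(\bar c_{n+1})\le I(\bar c_n)+K\vartheta^n.$$
Hence $I(\bar c_n)$ converges, and $I$ is a positive constant on $\Omega$. Scale $c_0$ so that this constant is $1$.

Any $c\in\Omega$ can be written as $\Psi^nc^{(n)}$ with $c^{(n)}\in\Omega$. By (9), $c(tv)\le Q^n\tilde c^{(n)}(t)$ on $[0,1]$. The right side tends to $\sin\pi t$ in $L^2$. Thus $c(tv)\le\sin\pi t$, and $I(c)=1$ forces equality.

**Step 3: maximum principle.** Let $\Omega,\Omega'$ be the normalized limit sets of two initial distances, possibly the same. Fix $\epsilon>0$. For $c\in\Omega$, $c'\in\Omega'$ and $z\in T'\setminus\{0\}$, put
$$R(c,c',z)=\frac{c'(z)+\epsilon u(z)}{c(z)}.$$
Its supremum $M$ is finite by (8).

Write $c=\Psi c_-$ and $c'=\Psi c_-'$ with $c_-\in\Omega$ and $c'_-\in\Omega'$. Since $c_-$ is a distance, there is an optimal coupling for $\Phi c_-(z)$ which leaves the common mass in place. Its difference $Z$ satisfies $\mathbb P(Z\ne0)\le LD'(z)$. The measure
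$$\nu(d\zeta)=\frac{c_-(\zeta)\,\mathbb P(Z\in d\zeta)}{\rho\,c(z)}$$
is a probability on $T'\setminus\{0\}$. By (3) and (6),
$$R(c,c',z)\le\int R(c_-,c'_-,\zeta)\,\nu(d\zeta),\qquad\text{strictly if }z\notin\Gamma.\tag{10}$$

By (8), $\nu(D'<\delta)\le K\delta$, uniformly in $(c,c',z)$. Fix $\delta>0$ making this at most $\frac12$. Let $M_\delta$ be the maximum of $R$ over the compact set where $D'(z)\ge\delta$. Then (10) gives $M\le\frac12(M+M_\delta)$, so $M=M_\delta$ is attained.

At a maximizer, (10) cannot be strict, so $z\in\Gamma$. There $c'(z)=c(z)$ by Step 2, and thus $M\le1+K\epsilon$. Letting $\epsilon\to0$ gives $c'\le c$ for all $c\in\Omega$ and $c'\in\Omega'$. By symmetry, $\Omega=\Omega'$ is a single point $c_*$. This proves (i) and (ii).

**Step 4: uniqueness.** An invariant singular vector with zero set $T_*$ descends to a distance on $T'$, and it is an eigenvector of $\Phi^2$. The lattice $\Lambda/V_*$ is generic with the same $\beta$. Applying (ii) on $T'$ shows that all such vectors are proportional. ∎

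## E. Proof of Proposition 3.3 (Finite Datasets)

Let $\Phi_N$ be the distance map on $G_N$. Let $\bar h$ be the periodization of $h$, scaled to have mean $1$ on $T$. It is $C^1$, and its mean on $G_N$ tends to $1$. Hence (2) holds for $\Phi_N$ with a constant independent of large $N$. Parts (i) and (ii) of Proposition 2.1 hold on $G_N$ with the same proofs.

**Lower bound.** Fix $0<\vartheta<\rho$. On $T'=T/T_*$, Lemma C.1 gives $\Phi^nD'\ge\alpha\rho^nD'$. Choose $n\geq 1$ with $\Phi^nD'\ge\vartheta^nD'$. Let $c$ be the pullback to $T$ of $\sum_{j<n}\vartheta^{-j}\Phi^jD'$. This is a Lipschitz pseudo-distance with $c\ge\operatorname{dist}(\cdot,T_*)$. Superadditivity gives $\Phi c\ge\vartheta c$.

Consider the functions
$$f\cdot\big(\bar h(\cdot-z)-\bar h\big)/D(z),$$
where $z\neq0$ and $f$ is 1-Lipschitz for $c$ with $f(0)=0$. They are uniformly bounded and equicontinuous, so their Riemann sums converge uniformly. By duality,
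$$\Phi_Nc(z)\ge\Phi c(z)-o(1)\,D(z)\qquad\text{uniformly in }z\in G_N.$$

The pseudo-distances $\Phi_Nc$ and $\Phi c$ are at most $c$, as one sees by translating the mass. So all three are unchanged when an element of $G_N\cap T_*$ is added to $z$. This subgroup is $K/N$-dense in $T_*$, and every $z\in G_N\setminus T_*$ is at distance at least $\beta/N$ from $T_*$. We may therefore choose the representative $z$ so that $D(z)\le K\operatorname{dist}(z,T_*)\le Kc(z)$.

It follows that $\Phi_Nc\ge(\vartheta-o(1))\,c$. Hence $\liminf\rho_N\ge\rho$.

**Upper bound and singular vectors.** For normalized dominant pairs, $\lambda_N,\mu_N\le1$ and $\lambda_N\mu_N=\rho_N^2$. So both factors stay away from zero, and the pairs are equi-Lipschitz by (2). Extend them to equi-Lipschitz functions on $T^2$.

Every subsequence has a further subsequence along which the factors converge and the pairs converge uniformly. The limits are pseudo-distances of norm $1$. The discrete histograms converge weakly, so the limit is a singular pair on $T$, with value $\lim\rho_N$. This value is at most $\rho$ by Proposition 2.1.

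Hence $\rho_N\to\rho$, and every limit pair is dominant. Theorem 2.3 completes the proof. ∎
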